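# A Short Proof of Asymptotic Discount Optimality for Control Systems with an Estimated Cost

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We study a discrete-time Markov control process on Borel spaces whose one-stage cost

$$c(x,a)=\int_S \bar c(x,a,s)\,\theta(ds) \tag{1}$$

is the mean of a known, possibly unbounded function $\bar c$ under an unknown distribution $\theta$. The controller observes an independent sample from $\theta$, one point per stage. At stage $n$ it updates its estimate of $c$, performs one step of value iteration, and acts according to the resulting minimizer $f_n$.

The main result of Hilgert & Minjárez-Sosa (2009), their Theorem 3.1, makes two assertions, both for density estimators and for the empirical distribution:

- a) this adaptive policy is asymptotically discount optimal;
- b) a stationary policy formed from accumulation points of $\{f_n\}$ is optimal.

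Their proof starts from the optimality equation and changes the norm so that the dynamic programming operators become contractions. It then proves convergence of the value iterates and of approximate discrepancy functions, and ends with a uniform integrability argument.

We give a proof that needs none of these steps. Applied in reverse order, the rules $f_n,f_{n-1},\dots,f_1$ solve exactly a finite-horizon problem whose costs are close to $c$. They therefore form a nearly optimal policy, and the first action of a nearly optimal policy can lose only a little. The resulting inequality yields both assertions, for both estimators.

Part a) is proved in full. Given the minimizers that define the policy, we use only the growth and drift conditions of the original theorem, together with its hypotheses on the estimators.

Part b) is false under the hypotheses as printed, so we prove it with two corrections. First, we assume explicitly a lower semicontinuity property that the original proof uses in its appeal to Fatou's lemma. Second, if a density estimator is consistent only in the mean, the accumulation points are taken along a nonrandom subsequence. Two examples show that neither correction can be omitted.

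The paper proceeds as follows. Section 2 contains the model, the assumptions and an account of earlier work. The theorem, its proof and the examples occupy Section 3, and Section 4 collects some final comments.

**Remark 1.1** *Measurability is understood in the Borel sense, and l.s.c. abbreviates lower semicontinuous. For a transition law $Q$ we write $Qu(x,a):=\int u(y)\,Q(dy|x,a)$. The $L^r$ norm of a random variable is $\|\cdot\|_r$.*

## 2. The adaptive control problem

### 2.1 Control model

The state space $X$, the action space $A$ and the space $S$ are Borel spaces. The sets $A(x)$ of admissible actions are nonempty, and $\mathbb K:=\{(x,a):a\in A(x)\}$ is measurable. The function $\bar c$ in (1) is nonnegative and measurable on $\mathbb K\times S$.

Given the past and $(x_t,a_t)=(x,a)$, the observation $\eta_t$ and the next state $x_{t+1}$ are drawn from a stochastic kernel that depends only on $(x,a)$. Its marginals are $\theta$ and the known transition law $Q(\cdot|x,a)$. Thus $\eta_0,\eta_1,\dots$ are i.i.d. with distribution $\theta$, however the actions are chosen.

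### 2.2 Policies

A policy $\pi\in\Pi$ selects $a_t\in A(x_t)$ as a measurable function of the history $h_t=(x_0,a_0,\eta_0,\dots,x_{t-1},a_{t-1},\eta_{t-1},x_t)$. Let $\mathbb F$ be the set of measurable $f:X\to A$ with $f(x)\in A(x)$ for all $x$. We identify $f$ with the stationary policy $(f,f,\dots)$, and abbreviate $u(x,f(x))$ to $u(x,f)$.

### 2.3 Optimality criteria

Fix $\alpha\in(0,1)$, and let $E_x^\pi$ denote expectation under $\pi$ with $x_0=x$. Put

$$V^{(k)}(\pi,x):=E_x^\pi\sum_{t\ge k}\alpha^{t-k}c(x_t,a_t),\qquad V:=V^{(0)},\qquad V^*(x):=\inf_{\pi\in\Pi}V(\pi,x).$$

A policy $\pi$ is *optimal* if $V(\pi,\cdot)=V^*$. The measurability of $V^*$ in our setting is part of Lemma 3.2.

**Definition 2.1** *(Schäl, 1987). We call $\pi$ asymptotically discount optimal if, for every $x\in X$, $V^{(k)}(\pi,x)-E_x^\pi V^*(x_k)\to0$ as $k\to\infty$.*

### 2.4 Assumptions and overview of earlier work

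**Assumption 2.2** *There are a measurable $W:X\to[1,\infty)$ and constants $p>1$, $0\le\beta_0<1$ and $0\le b_0<\infty$ such that, for all $(x,a)\in\mathbb K$ and $s\in S$,*

$$\bar c(x,a,s)\le W(x),\qquad QW^p(x,a)\le\beta_0W^p(x)+b_0 .$$

These conditions are contained in Assumption 2.3(b),(c) of Hilgert & Minjárez-Sosa (2009). Iterating the second one gives $E_x^\pi W^p(x_t)\le W^p(x)+b_0/(1-\beta_0)$. Hence, with $K:=(1+b_0/(1-\beta_0))^{1/p}$,

$$E_x^\pi W(x_t)\le\big(E_x^\pi W^p(x_t)\big)^{1/p}\le KW(x)\quad\text{for all }\pi,\ x,\ t. \tag{2}$$

In particular $0\le V^*\le KW/(1-\alpha)$.

The next assumption is needed only for part b).

**Assumption 2.3** *For every $x\in X$ and $s\in S$, the functions $a\mapsto\bar c(x,a,s)$ and $a\mapsto QV^*(x,a)$ are l.s.c. on $A(x)$.*

**Remark 2.4** *The condition on $\bar c$ belongs to the original hypotheses. The condition on $QV^*$ is the one we add. It holds under the usual strong continuity hypothesis (Hernández-Lerma & Lasserre, 1999, Chapter 8), that $Qv(x,\cdot)$ is continuous for all bounded measurable $v$, because $QV^*=\sup_m Q\min(V^*,m)$. It also holds if $Q$ is weakly continuous and $V^*$ is l.s.c., since $V^*$ is then an increasing limit of bounded continuous functions.*

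Value iteration with converging parameters was studied by Federgruen & Schweitzer (1981) and applied to discounted adaptive control by Hernández-Lerma & Marcus (1985). Unbounded costs are treated in Gordienko & Minjárez-Sosa (1998), and limits of the minimizers in Minjárez-Sosa (2004). For a single approximate model, Bozkurt et al. (2024) bound the loss in a weighted norm, assuming that both models satisfy their optimality equations. The proofs of the adaptive result that we know all pass through the optimality equation and a contraction estimate.

The ingredients of our argument have precedents. The closest is Scherrer & Lesner (2012), who run the rules of approximate value iteration in reverse order and bound the loss, for bounded rewards, by contraction. For a recent use of that policy, see Xi & Xie (2026). In those works the reversed policy is the one to be implemented. Here it is only a means of analysing the policy that runs forward. The comparison (8) below is the familiar argument for minimizers of an empirical risk, and the identity (9) underlies the criterion of Schäl (1987).

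## 3. Adaptive control with an estimated cost

For $n\ge1$, let $\theta_n$ be a probability measure on $S$ depending measurably on $\eta_0,\dots,\eta_{n-1}$, and let $c_n$ be given by (1) with $\theta_n$ in place of $\theta$. We call $\{\theta_n\}$ *consistent* if there are measurable functions $\delta_n=\delta_n(\eta_0,\dots,\eta_{n-1})\in[0,1]$ such that

$$|c_n-c|\le\delta_nW\ \text{ on }\mathbb K,\qquad \delta_n\to0\ \text{ in probability}. \tag{3}$$

It is *strongly consistent* if the convergence is almost sure. Hilgert & Minjárez-Sosa (2009) treat two cases.

- **(D)** $S=\mathbb R^d$, the measures $\theta$ and $\theta_n$ have densities $g$ and $g_n$, and $E\int|g_n-g|\to0$.
- **(E)** $\theta_n$ is the empirical distribution of $\eta_0,\dots,\eta_{n-1}$, and the family $\mathcal C:=\{\bar c(x,a,\cdot)/W(x):(x,a)\in\mathbb K\}$ is equicontinuous at each point of $S$.

Their additional Assumption 3.4(b) in case (E) will not be needed.

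The adaptive policy is defined from the recursion $V_0:=0$,

$$V_n(x):=\min_{a\in A(x)}\{c_n(x,a)+\alpha QV_{n-1}(x,a)\}=c_n(x,f_n)+\alpha QV_{n-1}(x,f_n). \tag{4}$$

As in the original theorem, the minimizers $f_n\in\mathbb F$ are given, and are jointly measurable in the state and in $\eta_0,\dots,\eta_{n-1}$. With an arbitrary $f_0\in\mathbb F$, the policy $\hat\pi$ takes the action $a_n=f_n(x_n)$ at stage $n$.

**Theorem 3.1** *Let Assumption 2.2 hold, let $\{\theta_n\}$ be consistent, and let $f_n$ be measurable minimizers as in (4).*

*a) The policy $\hat\pi$ is asymptotically discount optimal.*

*b) Let Assumption 2.3 hold as well. There is a nonrandom infinite set $N\subset\mathbb N$ for which, almost surely, the following is true: if $f_\infty\in\mathbb F$ and $f_\infty(x)$ is an accumulation point of $\{f_n(x)\}_{n\in N}$ for each $x$, then $f_\infty$ is optimal. Under strong consistency one can take $N=\mathbb N$.*

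*Consistency holds in case (D). Strong consistency holds in case (E), and in case (D) if $\int|g_n-g|\to0$ almost surely.*

The original theorem obtains $f_\infty$ from a selection result of Schäl (1975): if the sets $A(x)$ are compact, any sequence in $\mathbb F$ has a pointwise accumulation point in $\mathbb F$. Applied to $\{f_n\}_{n\in N}$, it supplies a policy as in b), which is also a pointwise accumulation point of the full sequence. The proof below does not use this result.

### 3.1 The reversed policy

For $m\le0$ put $c_m:=0$, $\delta_m:=1$ and $f_m:=f_0$. The inequality in (3) then holds for every integer index. Define

$$e_n:=\sum_{j\ge0}\alpha^j\delta_{n-j},\qquad q:=\frac{p}{p-1}.$$

By (3) and dominated convergence,

$$\|e_n\|_q\le\sum_{j\ge0}\alpha^j\|\delta_{n-j}\|_q\longrightarrow0. \tag{5}$$

Hence $e_n\to0$ almost surely along some nonrandom infinite set $N$. Under strong consistency, dominated convergence gives this with $N=\mathbb N$.

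**Lemma 3.2** *Under the hypotheses of Theorem 3.1a), $V^*$ is measurable, and $\Phi(x,a):=c(x,a)+\alpha QV^*(x,a)-V^*(x)$ satisfies*

$$\Phi(x,f_n)\le2Ke_nW(x) \tag{6}$$

*for every sample $(\eta_0,\eta_1,\dots)$, every $n\ge0$ and every $x\in X$.*

**Proof.** Fix the sample, so that $c_m$, $f_m$ and $\delta_m$ are nonrandom. Expectations in this proof refer to a new run of the system. Define

$$\sigma_n:=(f_n,f_{n-1},f_{n-2},\dots)\in\Pi,\qquad J_n(\pi,x):=E_x^\pi\sum_{j\ge0}\alpha^jc_{n-j}(x_j,a_j).$$

By (2) and (3), for every policy $\pi$,

$$|J_n(\pi,x)-V(\pi,x)|\le Ke_nW(x). \tag{7}$$

For $0\le j<n$, the recursion (4) gives

$$E_x^\pi V_{n-j}(x_j)\le E_x^\pi c_{n-j}(x_j,a_j)+\alpha E_x^\pi V_{n-j-1}(x_{j+1}),$$

with equality when $\pi=\sigma_n$. Chaining these inequalities shows that $J_n(\sigma_n,x)=V_n(x)\le J_n(\pi,x)$. We apply (7) to both $\sigma_n$ and $\pi$, and take the infimum over $\pi$, to get

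$$V^*(x)\le V(\sigma_n,x)\le V^*(x)+2Ke_nW(x). \tag{8}$$

For any one sample with $\inf_n e_n=0$, this gives $V^*=\inf_nV(\sigma_n,\cdot)$, so $V^*$ is measurable.

Finally, for every sample, $\sigma_n$ consists of $f_n$ followed by $\sigma_{n-1}$. Therefore

$$c(x,f_n)+\alpha QV^*(x,f_n)\le c(x,f_n)+\alpha\int_XV(\sigma_{n-1},y)\,Q(dy|x,f_n)=V(\sigma_n,x),$$

and (6) follows from (8). ■

### 3.2 Consistency of density estimators

In case (D), take $\delta_n:=\frac12\int|g_n-g|=\int(g_n-g)^+=\int(g_n-g)^-$. Since $0\le\bar c\le W$, we have $|c_n-c|\le\delta_nW$. Also $E\delta_n\to0$, so (3) holds. The convergence is almost sure whenever that of $\int|g_n-g|$ is.

### 3.3 Proof of Theorem 3.1

For any policy $\pi$,

$$E_x^\pi\Phi(x_t,a_t)=E_x^\pi c(x_t,a_t)+\alpha E_x^\pi V^*(x_{t+1})-E_x^\pi V^*(x_t).$$

By (2), each term on the right is bounded in $t$. The discounted sum therefore telescopes:

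$$V^{(k)}(\pi,x)-E_x^\pi V^*(x_k)=\sum_{t\ge k}\alpha^{t-k}E_x^\pi\Phi(x_t,a_t). \tag{9}$$

**Proof of part a)** The left side of (9) is nonnegative, because, given $h_k$, the remainder of $\pi$ is a policy started at $x_k$. For $\pi=\hat\pi$, inequality (6), Hölder's inequality and (2) give

$$E_x^{\hat\pi}\Phi(x_t,a_t)\le2K\,E_x^{\hat\pi}[e_tW(x_t)]\le2K^2W(x)\|e_t\|_q .$$

Consequently

$$0\le V^{(k)}(\hat\pi,x)-E_x^{\hat\pi}V^*(x_k)\le\frac{2K^2W(x)}{1-\alpha}\,\sup_{t\ge k}\|e_t\|_q, \tag{10}$$

which tends to zero by (5).

**Proof of part b)** Fix a sample for which $e_n\to0$ along $N$. By Fatou's lemma $c(x,\cdot)$ is l.s.c., and hence so is $\Phi(x,\cdot)$ by Assumption 2.3. For each $x$, pass to the limit in (6) along a subsequence of $N$ on which $f_n(x)\to f_\infty(x)$. This gives $\Phi(x,f_\infty)\le0$ for all $x$. Then (9), with $k=0$ and $\pi=f_\infty$, gives $V(f_\infty,\cdot)\le V^*$. ■

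### 3.4 Consistency of the empirical distribution

It remains to prove strong consistency in case (E). This is a uniform law of large numbers of the type due to Ranga Rao (1962). We include the standard partition argument.

Fix $m\ge1$. Each $s\in S$ has an open neighbourhood on which $|h-h(s)|\le1/m$ for all $h\in\mathcal C$. As $S$ is a separable metric space, countably many of these neighbourhoods cover it. Making them disjoint gives a measurable partition $\{B_{m,i}\}_i$ of $S$. Every $h\in\mathcal C$ is within $1/m$ of a $[0,1]$-valued function that is constant on each cell. Hence

$$\Big|\int h\,d\theta_n-\int h\,d\theta\Big|\le\frac2m+\Delta_{m,n},$$

where

$$\Delta_{m,n}:=\sum_i|\theta_n(B_{m,i})-\theta(B_{m,i})|=2\sum_i\big(\theta(B_{m,i})-\theta_n(B_{m,i})\big)^+ .$$

The $i$th term of the last sum is at most $\theta(B_{m,i})$, and it tends to zero almost surely by the strong law of large numbers. Thus, almost surely, $\Delta_{m,n}\to0$ as $n\to\infty$ for every $m$. So (3) holds, with almost sure convergence, for

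$$\delta_n:=\min\Big\{1,\ \inf_m\big(2/m+\Delta_{m,n}\big)\Big\}.\qquad ■$$

### 3.5 Two counterexamples

The first example satisfies all of Assumptions 2.3 and 3.4 of Hilgert & Minjárez-Sosa (2009), yet it has no optimal policy.

**Example 3.3** *(The condition on $QV^*$ cannot be omitted.)* Let $X=A=A(x)=\{0\}\cup\{1/m:m\ge1\}$ and $x_{t+1}=a_t$. Let $S=\{1,2,\dots\}$ and $\theta(\{s\})=2^{-s}$, and put

$$\bar c(0,a,s):=1,\qquad \bar c(1/m,a,s):=1_{\{s\ge m\}} .$$

The action sets are compact, $Q$ is weakly continuous, the cost does not depend on $a$, and $S$ is discrete. We may take $W\equiv1$.

The mean cost is $c(0)=1$, $c(1/m)=2^{1-m}$. Using the constant action $1/m$ with $m$ large shows that $V^*=c$. Since $c>0$ everywhere, no policy attains this value.

Now use the empirical distribution, and let $M_n:=\max_{i<n}\eta_i$. Then $c_n$ vanishes exactly at the points $1/m$ with $m>M_n$, so $V_n=c_n$ for $n\ge1$. For $n\ge2$, the minimizers in (4) are the points $1/m$ with $m>M_{n-1}$. Almost surely $M_n\to\infty$, so every choice of minimizers converges to $f_\infty\equiv0$. But $V(f_\infty,\cdot)=V^*+\alpha/(1-\alpha)$.

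**Example 3.4** *(In case (D), the subsequence cannot be omitted.)* Take a single state, $A=\{0,1\}$, $S=\mathbb R$ and $g=1_{[0,1]}$. Action $0$ costs $1_{\{s>1\}}$ and action $1$ costs $1_{\{s\le1\}}$, so their mean costs are $0$ and $1$. Assumptions 2.2 and 2.3 hold trivially.

Let $g_n:=1_{(1,2]}$ if $\eta_{n-1}\le1/n$, and $g_n:=g$ otherwise. Then $E\int|g_n-g|=2/n\to0$. By the second Borel–Cantelli lemma, almost surely $\eta_{n-1}\le1/n$ infinitely often, and $f_n=1$ at each such stage. The nonoptimal action $1$ is therefore an accumulation point of the full sequence $\{f_n\}$.

## 4. Concluding remarks

The estimators enter the proof only through (3), and the control problem only through the one-sided inequality (6). The argument also gives a rate, namely (10).

A substitute for part b) survives without any semicontinuity. Under the hypotheses of part a), fix the sample and use $f_n$ as a stationary policy. Then (2), (6) and (9) give

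$$0\le V(f_n,x)-V^*(x)\le\frac{2K^2}{1-\alpha}\,e_nW(x).$$

The stationary policies $f_n$ thus become optimal in the weighted norm, in probability, even in Example 3.3, where their limit is not optimal.

Finally, the condition $p>1$ is needed only to separate $e_t$ from $W(x_t)$. Suppose that $\eta_t$ and $x_{t+1}$ are drawn independently. Conditionally on the whole sample, $\hat\pi$ is then the nonrandom Markov policy $(f_0,f_1,\dots)$, so (2) gives $E_x^{\hat\pi}[e_tW(x_t)]\le KW(x)\,Ee_t$ directly. In that case Theorem 3.1 also holds with $p=1$, using $\|\cdot\|_1$ in (5) and (10).

## 5. References

Bozkurt, B., Mahajan, A., Nayyar, A. & Ouyang, Y. (2024). Model approximation in MDPs with unbounded per-step cost. arXiv:2402.08813.

Federgruen, A. & Schweitzer, P.J. (1981). Nonstationary Markov decision problems with converging parameters. *J. Optim. Theory Appl.*, Vol. 34, 207-241.

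Gordienko, E.I. & Minjárez-Sosa, J.A. (1998). Adaptive control for discrete-time Markov processes with unbounded costs: discounted criterion. *Kybernetika*, Vol. 34, 217-234.

Hernández-Lerma, O. & Lasserre, J.B. (1999). *Further Topics on Discrete-Time Markov Control Processes*, Springer-Verlag, New York.

Hernández-Lerma, O. & Marcus, S.I. (1985). Adaptive control of discounted Markov decision chains. *J. Optim. Theory Appl.*, Vol. 46, 227-235.

Hilgert, N. & Minjárez-Sosa, J.A. (2009). Estimation and control of stochastic systems under discounted criterion. In: *Frontiers in Adaptive Control*, S. Cong (Ed.), InTech, Chapter 11.

Minjárez-Sosa, J.A. (2004). Approximation and estimation in Markov control processes under a discounted criterion. *Kybernetika*, Vol. 40, 681-690.

Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. *Ann. Math. Statistics*, Vol. 33, 659-680.

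Schäl, M. (1975). Conditions for optimality in dynamic programming and for the limit of n-stage optimal policies to be optimal. *Z. Wahrsch. Verw. Gebiete*, Vol. 32, 179-196.

Schäl, M. (1987). Estimation and control in discounted stochastic dynamic programming. *Stochastics*, Vol. 20, 51-71.

Scherrer, B. & Lesner, B. (2012). On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. arXiv:1211.6898.

Xi, S. & Xie, T. (2026). Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753.
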